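# Universal Multi-way Compression of Sparse Low-rank Tensors: Exact Thresholds for Full-rank Loadings

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sidiropoulos and Kyrillidis gave conditions under which the sparse loadings of a fixed low-rank tensor survive random compression of each mode. We determine how far one can compress when the same three matrices must serve all tensors at once. The data are noiseless, the rank is at most $F$, and the loading matrices have full column rank with at most $n\ge2$ nonzero elements per column. Let the compressed sides be $L\le M\le N$, with $L$ at least a large absolute multiple of $n$, and let the original sides be at least $(F+1)n$. We prove that Gaussian compression almost surely identifies all such tensors if and only if $(F+1)(2n-1)\le LM$. For complex tensors, no choice of matrices does better. We also study recovery by decomposing the compressed tensor and then de-compressing each loading. For equal sides and $4\le F\le3\lfloor n/2\rfloor+1$, the smallest side at which this can work for all such tensors is exactly $4n$, whereas $2n$ suffices for a fixed tensor.**

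Keywords: Compressed sensing, uniform recovery, identifiability, Kronecker product, CANDECOMP / PARAFAC

## I. Introduction

A random matrix with $2n$ rows almost surely distinguishes all $n$-sparse vectors. It can be drawn once and applied to any signal, even one chosen with knowledge of the matrix. Sidiropoulos and Kyrillidis [1] carried compressed sensing over to rank-$F$ tensors with $n$-sparse loadings, using one random matrix per mode. They showed that compressed sides $\max(F,2n)$ suffice under Kruskal's condition. For loadings of full column rank, they reduced two of the sides to order $n+\sqrt F$.

In these results the tensor is fixed before the matrices are drawn. The proofs depend on this order. Once a mode is compressed below $Fn$, some $F$ independent sparse vectors become dependent, whatever matrix is used.

We find the limits of multi-way compression when the matrices come first. For loadings of full column rank and compressed sides $c_0n\le L\le M\le N$, where $c_0$ is an absolute constant, the largest rank that can be guaranteed almost surely is
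$$\left\lfloor \frac{LM}{2n-1}\right\rfloor-1,$$
provided the original modes are long enough (Theorem 2). For such modes, the optimal number of samples is $\Theta(n^3+(Fn)^{3/2})$. The lower bound comes from two tensors that differ in a single slab. The main work is to show that there is no cheaper obstruction.

We also find the exact threshold for the two-step procedure of [1] at small rank (Theorem 1), and give a higher-way version (Theorem 3). If full column rank is weakened to Kruskal's condition, order $(Fn)^3$ samples become necessary (Remark 2).

Earlier results take different forms. For a fixed tensor with full-rank loadings, the argument of [1] combined with generic uniqueness [2] allows all three sides to be of order $n+\sqrt F$. Parallel compressions are studied in [3], and factorization of projected data in [4]. References [5], [6] use unstructured measurements, with generic and well-conditioned loadings, respectively. Uniform guarantees for Kronecker measurements of sparse arrays appear in [7]–[9]. They rest on sparsity of the entries, and here need sides of order at least $Fn$, since one fiber may have that many nonzero elements. We know of no earlier uniform guarantee for the present model with $o((Fn)^3)$ mode-wise samples.

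Three known ideas enter the proofs. Counting parameters to obtain uniform injectivity is standard; see, e.g., [10]. The differentiation step in Lemma 3 goes back to work of Davenport and Schmidt on cubic forms, and is used for slice rank in [11], [12]. The grouping of terms in Lemma 4 follows Lovitz and Petrov [13].

**Notation:** $\circ$ is the outer product, $a_f$ is column $f$ of $A$, and $e_i$ is a coordinate vector. A vector is $n$-sparse if it has at most $n$ nonzero elements. For a three-way tensor $Z$, $Z(u)$ is the matrix $\sum_iu(i)Z(i,:,:)$. Orthogonality refers to the bilinear form $u^Tv$, also over $\mathbb C$. Constants in $O(\cdot)$ are absolute. Throughout, $n\ge2$.

## II. Tensor decomposition preliminaries

**Sparse models:** A *sparse model of order $m$* is an expression
$$X=\sum_{f=1}^m a_f\circ b_f\circ c_f$$
for an $I\times J\times K$ tensor, with all loading vectors $n$-sparse and possibly zero. It is *regular* if $A,B,C$ have full column rank. Given $U$ ($I\times L$), $V$ ($J\times M$) and $W$ ($K\times N$), with $L\le I$, $M\le J$, $N\le K$, the *compression* of $X$ is
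$$Y=\sum_{f=1}^m U^Ta_f\circ V^Tb_f\circ W^Tc_f .$$
Models and matrices are real unless stated otherwise. All sufficiency proofs are carried out over $\mathbb C$ and cover both cases.

**Uniqueness:** A sum of $m$ nonzero rank-one terms is a *unique rank decomposition* if every expression of the same tensor by at most $m$ rank-one terms consists of the same terms. For a family $S$ of nonzero rank-one $\delta$-way tensors, $\delta\ge3$, let $\sigma_d(S)$ be the dimension spanned by their mode-$d$ vectors. We use two results of [13, Theorem 2 and Corollary 10]. The first extends Kruskal's theorem [14].

- **(LP1)** If $\sum_d(\sigma_d(S)-1)\ge2|S|-1$ for every subfamily $S$ with $|S|\ge2$, then the family is a unique rank decomposition of its sum.
- **(LP2)** If $|S|\ge2$, $S$ sums to zero, and no nonempty proper subfamily does, then $\sum_d(\sigma_d(S)-1)\le|S|-2$.

By (LP1), every regular model is a unique rank decomposition.

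**Universality:** Fix $F$ and $n$. The triple $(U,V,W)$ is *universal* if, for every regular sparse model of order $m\le F$, any sparse model of order $m$ with the same compression has the same rank-one terms. The competing model need not be regular.

The triple is *two-step universal* if the compressed terms of every such regular model form a unique rank decomposition, and $U^T,V^T,W^T$ are injective on $n$-sparse vectors. This is what the recovery procedure of [1] requires, and it implies universality.

A triple is *generic* if its entries are algebraically independent over $\mathbb Q$. Any jointly absolutely continuous distribution yields a generic triple almost surely. For a generic triple,
$$U^Tx=0\ \text{ and }\ x\text{ is }L\text{-sparse}\quad\Longrightarrow\quad x=0, \tag{1}$$
and likewise in the other modes.

## III. Results

We begin with two-step recovery.

**Theorem 1:** *(a) Every generic triple with*
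$$\min(L,M,N)\ \ge\ \max\left\{4n,\ 3n+2\left\lceil\tfrac{F-1}{3}\right\rceil\right\}$$
*is two-step universal.*

*(b) If $F\ge4$, $I,J,K\ge4n$ and $\max(L,M,N)<4n$, then no triple is two-step universal.*

Thus $4n$ is the exact threshold for equal sides when $4\le F\le3\lfloor n/2\rfloor+1$.

The loadings may depend on the compression matrices, so we need to measure this dependence. For a subfield $\mathbb K\subset\mathbb C$ and a list $x$ of $|x|$ complex numbers, define the *deficiency*
$$\operatorname{def}(x\mid\mathbb K)=|x|-\operatorname{trdeg}(\mathbb K(x)/\mathbb K).$$
Matrices are regarded as lists of their entries.

**Lemma 1:**

1. *$\operatorname{def}(x,y\mid\mathbb K)=\operatorname{def}(x\mid\mathbb K)+\operatorname{def}(y\mid\mathbb K(x))$.*
2. *$\operatorname{def}(x\mid\mathbb K)\le\operatorname{def}(x\mid\mathbb K(\theta))\le\operatorname{def}(x\mid\mathbb K)+|\theta|$.*
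3. *A surjective linear map defined over $\mathbb K$ does not increase deficiency over $\mathbb K$.*
4. *Let $H$ have entries in $\mathbb K$ and rank $\rho$. If $U$ has $L$ columns and $U^TH$ has rank $\sigma$, then $\operatorname{def}(U\mid\mathbb K)\ge(L-\sigma)(\rho-\sigma)$.*

*Proof:* Parts 1 and 2 follow from additivity of transcendence degree. A surjective linear map is an invertible one followed by deletion of coordinates, which gives part 3. For part 4, keep $\rho$ independent columns of $H$, so that $U\mapsto U^TH$ is surjective. In an $L\times\rho$ matrix of rank $\sigma$, some $(L-\sigma)(\rho-\sigma)$ entries are rational functions of the others. Now apply part 3. ■

In particular, a generic triple has deficiency at most $t$ over any field generated by $t$ numbers, however those numbers were chosen.

*Proof of Theorem 1:* (a) Injectivity on $n$-sparse vectors follows from (1). Take any $m\ge2$ terms of a regular model and put $\nu=\lceil(m-1)/3\rceil$, so that $m-1\le3\nu\le m+1$.

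Suppose their compressed first-mode vectors have rank at most $m-\nu$. After scaling, the $m$ uncompressed vectors are specified by $m(n-1)$ numbers. Lemma 1 gives $\nu(L-m+\nu)\le m(n-1)$. Since $m\le3\nu+1$,
$$L\le3n-2+2\nu+\frac{n-1}{\nu}.$$
If $2\nu\le n-1$, then $2\nu+(n-1)/\nu\le n+1$, so $L<4n$. Otherwise $L<3n+2\nu$. Both contradict the hypothesis.

The same holds in the other modes. The three ranks therefore sum to at least $3(m-\nu+1)\ge2m+2$, and (LP1) applies.

(b) There is a nonzero $4n$-sparse $z$ with $U^Tz=0$. Write $z=a_1+\dots+a_4$ with independent $n$-sparse $a_f$, as follows. If $z$ has at least four nonzero elements, partition its support. Otherwise, relabel its support as $\{1,\dots,j\}$ and use
$$z(1)e_1,\ \dots,\ z(j-1)e_{j-1},\ \ z(j)e_j-e_{j+1},\ \ e_{j+1}-e_{j+2},\ \dots,\ e_4 .$$
Choose $B$ and $C$ in the same way.

Let $v(t)=(1,t,t^2)^T$ and $\kappa=(1,-3,3,-1)$. Up to scale, the only relation among $\kappa_fv(f)$, $f=1,\dots,4$, is that they sum to zero. Hence $U^Ta_f=\kappa_fG_1v(f)$ for some matrix $G_1$, and there are similar matrices $G_2,G_3$ for the other modes. Thus
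$$Y=\sum_{f=1}^4w_f\,G_1v(t_f)\circ G_2v(t_f)\circ G_3v(t_f),\qquad w_f=\kappa_f^3,\quad t_f=f.$$

This expression depends on the eight numbers $w_f,t_f$ only through the seven moments $\sum_fw_ft_f^j$, $0\le j\le6$. Their Jacobian has rank seven, being a confluent Vandermonde matrix up to column scaling. So the moments are constant along a real curve through the given point. Some node $t_f$ varies along this curve, because the nodes and moments determine the weights.

If some $G_d$ is zero, or all have rank one, then $Y$ has rank at most one. Otherwise some $G_d$ has rank at least two, and $G_dv(t)$ takes each direction only finitely often. Then $Y$ has infinitely many decompositions. In neither case do the four compressed terms form a unique rank decomposition. ■

**Remark 1:** Part (a) verifies the hypothesis of (LP1). Sivan's algorithm [15] therefore performs the first recovery step in randomized polynomial time, in the real algebraic model with exact root finding. Part (b) forces a classical defective case, rank four in $3\times3\times3$ (see [16]), into every smaller compression. Moment curves are used in a related way in [17].

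**Remark 2:** Regularity cannot be replaced by Kruskal's condition $k_A+k_B+k_C\ge2F+2$, where $k_A$ is the largest $k$ such that any $k$ columns of $A$ are independent.

Let $F\ge2$, $I,J,K\ge Fn$ and $2L<Fn$. Put $b_f=e_1+fe_2$ and $c_f=e_f$. The condition $\sum_fU^Tx_fb_f^T=0$ consists of $2L$ linear equations. It has a nonzero solution with the $x_f$ supported on disjoint blocks of length $n$. Write $x_f=\lambda_fa_f$, with $a_f\ne0$ on the same block. This model satisfies Kruskal's condition, yet replacing each $c_f$ by $e_f+\lambda_fe_{F+1}$ changes the tensor and preserves its compression.

By symmetry, serving the whole Kruskal class requires $LMN\ge(Fn/2)^3$. For $F=2n$ this is $n^6$ samples, against $8n^3$ for a fixed tensor in [1].

For regular models, much larger ranks are possible than Theorem 1 provides. The following is our main result.

**Theorem 2:** *There is an absolute constant $c_0$ such that the following hold whenever $c_0n\le L\le M\le N$.*

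*(a) Every generic triple is universal if*
$$(F+1)(2n-1)\le LM. \tag{2}$$

*(b) Suppose (2) fails and $I,J,K\ge(F+1)n$. Then no complex triple is universal for complex models. Over $\mathbb R$, the non-universal triples contain a nonempty open set. If $(F+1)n>LM$, no real triple is universal.*

Under these size assumptions, i.i.d. real Gaussian matrices are therefore almost surely universal exactly when (2) holds.

The two assertions in (b) that exclude every triple do not use $L\ge c_0n$. Also, $L\ge2n$ is necessary already at rank one. Since $LMN\ge(LM)^{3/2}$, the optimal sample size for long enough modes is $\Theta(n^3+(Fn)^{3/2})$ over either field.

The proof uses three lemmas. In them, $U,V,W$ have $L_1,L_2,L_3$ columns and need not be generic. The first bounds the cost of lowering the rank of a matrix.

**Lemma 2:** *Let $H$ have entries in $\mathbb K$ and rank $\rho$. If $\operatorname{rank}(V^THW)\le s<L_2\le L_3$, then*
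$$\operatorname{def}(V,W\mid\mathbb K)\ge(L_2-s)\min\{L_3-s,\ (\rho-s)/2\}.$$

*Proof:* We may take $s$ to be the actual rank. Put $x=\rho-s$, $y=L_2-s$, $y'=L_3-s$, and let $V^TH$ have rank $s+\tau$, so that $0\le\tau\le\min(x,y)$. Apply Lemma 1 to $V$ over $\mathbb K$, and then to $W$ over $\mathbb K(V)$. The deficiency is at least
$$(y-\tau)(x-\tau)+\tau y'.$$
If $x\ge2y$, then $x-\tau\ge x/2$, and this is at least $y\min(x/2,y')$. If $x<2y$, it is at least $xy-\tau(x-\tau)\ge xy-x^2/4\ge xy/2$. ■

The second describes tensors that compress to zero.

**Lemma 3:** *Let $(L_1,L_2,L_3)$ be a permutation of $(L,M,M)$, with $L\le M$. Let $Z$ have entries in $\mathbb K$ and compression zero, and suppose $\operatorname{def}(U,V,W\mid\mathbb K)\le t$. Put $r=t/L$ and $k=\lfloor t/(LM)\rfloor$, and assume $2(k+1)\le L$.*

*(a) There is a subspace $\mathcal O\subset\mathbb C^{L_1}$ of codimension at most $k$ with $\operatorname{rank}Z(U\omega)\le2r$ for all $\omega\in\mathcal O$. The same holds in the other modes.*

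*(b) There are subspaces $P,Q,R$, each of dimension at most $3r$, such that $Z$ has zero image in $(\mathbb C^I/P)\otimes(\mathbb C^J/Q)\otimes(\mathbb C^K/R)$.*

*Proof:* (a) Exchanging the last two modes if necessary, assume $L_3=M$. Define
$$\mathbb K_j=\mathbb K(U,v_1,\dots,v_j),\qquad S_j=\operatorname{span}\{Z(U\omega)^Tv_i:\ i\le j,\ \omega\in\mathbb C^{L_1}\}.$$
Let $d_j=\operatorname{def}(v_j\mid\mathbb K_{j-1})$ and $k_j=\dim S_j-\dim S_{j-1}$. The space $S_{L_2}$ is defined over $\mathbb K_{L_2}$ and is orthogonal to the $M$ columns of $W$. Lemma 1 gives
$$\sum_{j=1}^{L_2}(d_j+Mk_j)\le t.$$
Hence $\dim S_{L_2}\le r$, and some $j$ has $d_j+Mk_j\le r$. Fix this $j$ and set
$$\mathcal O=\{\omega:Z(U\omega)^Tv_j\in S_{j-1}\}.$$
Its codimension is $k_j\le k$, so it has a basis specified by a list $\theta$ of at most $Mk_j$ numbers.

The span of the vectors $Z(U\omega)w$, with $\omega\in\mathcal O$ and $w\in S_{j-1}^\perp$, is defined over $\mathbb K_{j-1}(\theta)$ and is orthogonal to $v_j$. By Lemma 1, its dimension is at most $d_j+Mk_j\le r$. Each such $Z(U\omega)$ thus maps a subspace of codimension at most $r$ into one of dimension at most $r$. Its rank is at most $2r$.

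(b) The numbers $\operatorname{def}(u_i\mid\mathbb K(u_1,\dots,u_{i-1}))$ sum to at most $t$. At least $L/2\ge k+1$ of them are therefore at most $2r$. Choose a nonzero $\omega\in\mathcal O$ supported on $k+1$ such indices, scaled so that its last nonzero entry, in position $i$, is one. For $u=U\omega$,
$$\operatorname{def}(u\mid\mathbb K)\le\operatorname{def}(u_i\mid\mathbb K(u_1,\dots,u_{i-1},\omega))\le2r+k\le3r.$$

Let $Q,R$ be the column and row spaces of $Z(u)$. Choose a transcendence basis of $\mathbb K(u)/\mathbb K$ among the entries of $u$. Its partial derivatives extend to $\mathbb K$-derivations $\partial$ of $\mathbb K(u)$. The vectors $\partial u$ are independent, so their orthogonal complement $P$ has dimension at most $3r$.

The spaces $Q^\perp,R^\perp$ have bases over $\mathbb K(u)$. For $v,w$ in these bases, $v^TZ(u)=0$ and $Z(u)w=0$. Hence
$$0=\partial\big(v^TZ(u)w\big)=v^TZ(\partial u)w.$$
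The trilinear form of $Z$ vanishes on $P^\perp\times Q^\perp\times R^\perp$, as required. ■

Now consider two models $X,\bar X$ of the same order. To *align* $\bar X$ is to reorder its terms and rescale the vectors in each term without changing their outer product. Write
$$\alpha_f=\bar a_f-a_f,\qquad\beta_f=\bar b_f-b_f,\qquad\gamma_f=\bar c_f-c_f .$$
For a partition $G\cup E$ of the indices, let $Z_E$ be the part of $Z=\bar X-X$ contributed by $E$. Then
$$Z(u)=\sum_{f\in G}(u^T\alpha_f)\,b_fc_f^T+\sum_{f\in G}(u^T\bar a_f)\big(\beta_f\bar c_f^T+b_f\gamma_f^T\big)+Z_E(u). \tag{3}$$
The third lemma pairs most terms of the two models.

**Lemma 4:** *Let $X,\bar X$ have $m$ terms each, not necessarily sparse, and let $A,B,C$ have rank at least $m-4$. Suppose $Z=\bar X-X$ satisfies the hypotheses of Lemma 3. Then, after aligning $\bar X$ and omitting $O(r+1)$ indices, each of the families $(U^T\alpha_f)$, $(V^T\beta_f)$, $(W^T\gamma_f)$ spans at most $k$ dimensions.*

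*Proof:* Pass to the quotient in Lemma 3(b). There the terms of $\bar X$ and $-X$ sum to zero. Partition them into minimal zero-sum groups, with zero terms as singletons.

Suppose a group has $g$ terms from $X$ and $h$ from $\bar X$. Let $\nu$ be $3g$ minus the sum of the three dimensions spanned, in the quotient, by the loadings of its $g$ terms from $X$. Subadditivity of rank gives $\sum\nu\le9r+12$, summed over the groups. We claim that
$$g\le2(h-g)+3\nu\qquad\text{unless }g=h=1. \tag{4}$$
For $g\ge2$, (LP2) gives $3g-\nu-3\le g+h-2$. Thus $g-1\le h-g+\nu$, and (4) follows from $g\le2(g-1)$. If $g=1$ and $h=0$, the term is zero, so $\nu\ge1$ and (4) holds. The cases $g=0$ and $g=1$, $h\ge2$ are immediate.

The right side of (4) is nonnegative when $g=h=1$, and $\sum(h-g)=0$. Hence all but $27r+36$ terms of $X$ lie in groups with $g=h=1$. Call their index set $G$. In each such group, the two model terms have the same nonzero image. After alignment, $\alpha_f\in P$, $\beta_f\in Q$ and $\gamma_f\in R$ for $f\in G$.

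Use (3) with $u=U\omega$, $\omega\in\mathcal O$. The left side, the second sum and $Z_E(u)$ all have rank $O(r+1)$. If the first sum has $w$ nonzero coefficients, its rank is at least $w-8$ by Sylvester's inequality. So $w=O(r+1)$.

Choose $\omega\in\mathcal O$ orthogonal to none of the vectors $U^T\alpha_f$ outside $\mathcal O^\perp$. It follows that there are only $O(r+1)$ such vectors, while $\dim\mathcal O^\perp\le k$. Repeat in the other two modes. ■

*Proof of Theorem 2(a):* Discard columns of $W$ so that $N=M$. From now on, modes may be permuted, and their sides are denoted $L_1,L_2,L_3$. Implied constants do not depend on $c_0$, which is chosen last.

Let $X$ be a regular sparse model of order $m\le F$, and let $\bar X$ be a sparse model of order $m$ with the same compression. By (LP1), it suffices to show that $Z=\bar X-X$ is zero.

*Step 1: Most differences lie in small subspaces.* The two models are specified by $t=6mn$ numbers. Since $2n-1\ge3n/2$, (2) gives $t\le4LM$. Lemma 4 applies with $k\le4$ and $r\le4M$. Outside $O(M)$ indices, the vectors $U^T\alpha_f$ are spanned by at most four of their number.

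A relation among five vectors $U^T\alpha_f$ lifts to the $\alpha_f$ by (1), since the corresponding combination is $10n$-sparse. So these $\alpha_f$ lie in a space $P_0$ spanned by four $2n$-sparse vectors. Adding coordinate vectors if needed, we take $\dim P_0=4$. Define $Q_0,R_0$ similarly.

Keep these three spaces fixed. Choose the alignment that maximizes the size of
$$G=\{f:\alpha_f\in P_0,\ \beta_f\in Q_0,\ \gamma_f\in R_0\},$$
and let $E$ be the complement. Then $|E|=O(M)$.

*Step 2: In fact $|E|=O(1)$.* Let $\mathbb K$ be generated by the loadings of both models indexed by $E$, together with the twelve sparse basis vectors. This takes at most $t'=6|E|n+24n$ numbers.

Let $[T_0\ T_1]$ be an invertible matrix over $\mathbb K$, where $T_0$ is the basis of $P_0$. Put $U_0=T_0^TU$ and $U_1=T_1^TU$. By (1), $U_0$ has rank four. Let the columns of $\Omega$ be a basis of $\ker U_0$ over $\mathbb Q(U_0)$. The map $(U\Omega)^T$ annihilates $P_0$. On $\mathbb C^I/P_0$, in the basis $T_1$, it acts as $U'^T$ with $U'=U_1\Omega$. Construct $V',W'$ likewise. By Lemma 1,
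$$\operatorname{def}(U',V',W'\mid\mathbb K)\le\operatorname{def}\big(U_1,V_1,W_1\mid\mathbb K(U_0,V_0,W_0)\big)\le t'.$$

Modulo $P_0,Q_0,R_0$, the terms in $G$ cancel. So $(U',V',W')$ compresses the image of $Z_E$ to zero. In this quotient, the loading matrices of $X$ restricted to $E$ have rank at least $|E|-4$. The new sides are $L-4,M-4,M-4$, and $t'=O(Mn)<(L-4)(M-4)$ for large $c_0$. Lemma 4 now applies with $k=0$.

After realigning within $E$, all but $O(|E|n/L+1)$ of its indices satisfy $\Omega^TU^T\alpha_f=0$, and likewise in the other modes. This means $U^T\alpha_f\in U^TP_0$, hence $\alpha_f\in P_0$ by (1). Any such index would enlarge $G$. Therefore $|E|=O(|E|n/L+1)$, which gives $|E|=O(1)$ for large $c_0$.

*Step 3: Each direction is used very rarely or very often.* For a linear functional $\phi$ on $P_0$, let
$$D_\phi=\sum_{f\in G}\phi(\alpha_f)\,b_fc_f^T,$$
and call the number $w$ of nonzero coefficients its *weight*. By (1), $\phi$ has the form $x\mapsto u^Tx$ with $u$ in the column space of $U$. Then $V^TZ(u)W=0$, and (3) gives
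$$\operatorname{rank}(V^TD_\phi W)\le s:=8+2|E|=O(1). \tag{5}$$

The matrix $D_\phi$ has rank $w$ and is specified by $w(2n-1)$ numbers. If $w>2s$, Lemma 2 gives
$$w(2n-1)\ge(L-s)\min\{M-s,\ w/4\}.$$
For large $c_0$ we have $L-s\ge8n$, so the minimum must be $M-s$. Increasing $c_0$, we obtain $w\ge8M$.

Every weight is therefore at most $2s$ or at least $8M$. Weight is subadditive and $4s<8M$, so the functionals of weight at most $2s$ form a subspace. A general member of this subspace is nonzero at every index where some member is. Move these at most $2s$ indices from $G$ to $E$, doing so simultaneously in all three modes.

We still have $|E|=O(1)$, and (5) holds with the updated $s$. Now every functional, in each mode, has weight zero or at least $7M$.

*Step 4: At most one direction remains.* Let $\ell_1,\ell_2,\ell_3$ be the dimensions spanned by the $\alpha_f$, the $\beta_f$ and the $\gamma_f$, for $f\in G$. Suppose their sum is at least two. After permuting modes, one of two cases occurs.

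- If $\ell_1\ge2$, choose $\phi,\psi$ independent on the span of the $\alpha_f$. Set $\lambda_f=\phi(\alpha_f)$ and $\mu_f=\psi(\alpha_f)$. Let $g_f$ stack $\lambda_fV^Tb_f$ above $\mu_fV^Tb_f$.
- If $\ell_1,\ell_2\ge1$, choose $\phi$ on $P_0$ and $\psi$ on $Q_0$, both of nonzero weight. Set $\lambda_f=\phi(\alpha_f)$ and $\mu_f=\psi(\beta_f)$. Let $g_f$ stack $\lambda_fV^Tb_f$ above $\mu_fU^Ta_f$.

In both cases the length $\ell$ of $g_f$ satisfies $2L\le\ell\le2M$ and $\ell L_3\ge2LM$. Put $\Gamma=\sum_{f\in G}c_fg_f^T$. By (5) and its second-mode counterpart, $\operatorname{rank}(W^T\Gamma)\le2s$.

We show that $\Gamma$ itself has nearly full column rank. Select $3M$ disjoint pairs $(f,f')$ in $G$, with $\lambda_f\mu_{f'}\ne\mu_f\lambda_{f'}$ in the first case and $\lambda_f\mu_{f'}\ne0$ in the second. Step 3 allows a greedy choice. Pick an unused $f$ with $\lambda_f\ne0$, and then an unused $f'$ at which $\lambda_f\psi-\mu_f\phi$, or $\psi$ in the second case, is nonzero.

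Consider the $\ell\times3M$ matrix with columns $g_f+g_{f'}$. Hold the loadings and the coefficients $\lambda_f,\mu_f$ fixed. Since $A$ and $B$ have full column rank, this matrix is a surjective linear function of $(U,V)$. The function is specified by at most $6M(2n+2)\le18Mn$ numbers. By Lemma 1, the rank $\sigma$ of the matrix satisfies
$$(\ell-\sigma)(3M-\sigma)\le18Mn,$$
so $\sigma\ge\ell-18n$. The $c_f$ are independent, and hence $\operatorname{rank}\Gamma\ge\ell-18n$.

Given $U$ and $V$, each term of $\Gamma$ is specified by the directions of $a_f,b_f,c_f$ and two scalars. This is at most $3n-1$ numbers. Lemma 1, applied to $W$, gives
$$(L_3-2s)(\ell-18n-2s)\le m(3n-1)\le\tfrac53\,m(2n-1)\le\tfrac53LM.$$
For large $c_0$, the left side is at least $0.9\,\ell L_3\ge1.8\,LM$. This contradiction proves $\ell_1+\ell_2+\ell_3\le1$.

*Step 5: The last direction.* We may assume that $\beta_f=\gamma_f=0$ and $\alpha_f=\lambda_fz$ for $f\in G$, where $z\ne0$ is $2n$-sparse. Then
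$$Z=z\circ D+Z_E,\qquad D=\sum_{f\in G}\lambda_fb_fc_f^T .$$
The vector $z$ and the loadings in $Z_E$ occupy $O(n)$ coordinates in each mode. By (1), compression is injective on these coordinates. If $D=0$, it follows that $Z=Z_E=0$, and we are done.

Otherwise $\operatorname{rank}D\ge7M$. The compression of $Z_E$ has all its first-mode fibers parallel to $U^Tz$. By the same injectivity, $Z_E=z\circ H_0$, where $\operatorname{rank}H_0\le2|E|$. Thus $Z=z\circ H$, with $H=D+H_0$ of rank at least $2M$ and $V^THW=0$. By Lemma 2, no nonzero multiple of $H$ can be specified by fewer than $LM$ numbers.

On the other hand, extend $a_1,\dots,a_m$ to a basis. A suitable multiple $u$ of a dual basis vector has $u^Tz=1$ and $u^Ta_f=0$ for all but at most one $f$. Then $H=Z(u)$ is a sum of at most $m+1$ outer products of $n$-sparse vectors. After division by a scalar, it is specified by at most
$$(m+1)(2n-1)-1<LM$$
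numbers. This contradiction completes the proof. ■

*Proof of Theorem 2(b):* Fix $F+1$ disjoint coordinate blocks of length $n$ in each of the first two modes. Consider matrices
$$H=\sum_{f=0}^F\lambda_fa_fb_f^T,$$
with $a_f,b_f$ nonzero and supported on block $f$. Suppose $H\ne0$ and $U^THV=0$. Reindex so that $\lambda_1\ne0$, and set
$$X=-\lambda_1a_1\circ b_1\circ e_1+\sum_{f=2}^Fa_f\circ b_f\circ e_f,$$
$$\bar X=\lambda_0a_0\circ b_0\circ e_1+\sum_{f=2}^Fa_f\circ b_f\circ(e_f+\lambda_fe_1).$$
Both are sparse models of order $F$, and $X$ is regular. Their difference $H\circ e_1$ is nonzero and compresses to zero. So it suffices to find $H$.

Over $\mathbb C$, the admissible $H$ form a closed algebraic cone of dimension $(F+1)(2n-1)>LM$. It has a nonzero point in every linear subspace of codimension at most $LM$. Over $\mathbb R$, if $(F+1)n>LM$, fix the $b_f$ and solve the linear equations for the vectors $\lambda_fa_f$.

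It remains to find the real open set. Let $h\le F+1$ be the least integer with $h(2n-1)>LM$. Since $L\ge4n$, we have $h\ge L+M$. Let $\mathcal X$ be the complex variety of $(A,B,U,V)$ satisfying $U^TAB^TV=0$, where $A,B$ have $h$ nonzero columns on the prescribed blocks. Let $\mathcal X^\circ$ be the part where $U^TA$ has rank $L$.

The set $\mathcal X^\circ$ is a vector bundle, defined over $\mathbb R$, on a Zariski open subset of the space of $(A,B,U)$. It is therefore smooth and irreducible, with Zariski dense real points. It is also dense in $\mathcal X$. Indeed, the rows of $U^TA$ can be perturbed freely within the left null space of $B^TV$, whose dimension is at least $h-M\ge L$.

For generic $(U,V)$, take a nonzero complex solution $H$ on these $h$ blocks, and let $\rho$ of its blocks be nonzero. After scaling $H$, Lemma 2 gives
$$\rho(2n-1)-1\ge\min\{LM,\ L\rho/2\}.$$
As $L\ge4n$, this forces $\rho=h$. Every generic $(U,V)$ is thus in the image of $\mathcal X$, so the projection of $\mathcal X^\circ$ to $(U,V)$ is dominant. Its differential is surjective on a nonempty Zariski open set, and hence at a real point. By the submersion theorem, the real image contains an open set. ■

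Theorem 1 extends to tensors with more modes, with the definitions of Section II read accordingly. The factor four drops to three, and then to two.

**Theorem 3:** *Consider $\delta$-way tensors with sides $I_d$, compressed to sides $L_d$. Let $\mu=3$ if $\delta=4$, and $\mu=2$ if $\delta\ge5$. If $L_d\ge\mu n+2F/\delta$ for all $d$, generic compression is two-step universal. If $F\ge\mu$ and $L_d<\mu n\le I_d$ for all $d$, no compression is two-step universal.*

*Proof:* Suppose $m\ge2$ compressed terms of a regular model violate the inequality in (LP1). In some mode $d$, their rank $\sigma$ satisfies $\delta(\sigma-1)\le2m-2$. Also $\sigma\ge2$, by (1). For $\delta=4$ this gives $m\ge2\sigma-1\ge3\sigma/2$. For $\delta\ge5$ it gives $m\ge\lceil(5\sigma-3)/2\rceil\ge2\sigma$. In both cases $m/(m-\sigma)\le\mu$.

Lemma 1 gives $(L_d-\sigma)(m-\sigma)\le m(n-1)$. Hence $L_d\le\sigma+\mu(n-1)<\mu n+2F/\delta$, a contradiction.

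For the converse, split a kernel vector in each mode into $\mu$ independent sparse vectors, as in Theorem 1(b). If $\mu=2$, the compressed tensor has rank at most one. If $\mu=3$ and $\delta=4$, repeat that proof with $v(t)=(1,t)^T$ and $\kappa=(1,-2,1)$. There are now five moments and six unknowns. ■

## IV. Discussion

For a fixed regular tensor, [1] and [2] allow rank of order $LM$ once the sides reach $2n$, with no further dependence on sparsity. Theorem 2 shows that reusing the matrices for all tensors costs a factor of order $n$ in rank. It also shows that enlarging the third side beyond $M$ gains nothing in its range, because the extremal tensors differ in one slab.

Theorem 2 is an identifiability result and supplies no efficient decoder. We have not shown that the compressed tensor remains uniquely decomposable at those sizes, so whether two-step recovery reaches (2) is open. The constant $c_0$ produced by the proof is large. The exact threshold for universality with $2n\le L<c_0n$ is also open, as is the case of different sparsity bounds in different modes.

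Uniform stability needs a further assumption, such as a bound on conditioning. Suppose $L<2Fn\le I$ and $J,K>F$. Write a nonzero kernel vector of $U^T$ as $x-\bar x$, with $x,\bar x$ both $Fn$-sparse. Then $x\circ e_1\circ e_1$ and $\bar x\circ e_1\circ e_1$ have the same compression. Each is a limit of regular sparse models: split the first vector into $F$ blocks, perturb any zero block, and take $b_f=c_f=e_1+\varepsilon e_{f+1}$. So in this range no single Lipschitz constant for recovery covers the whole class, even when every member is identifiable.

## References

[1] N. D. Sidiropoulos and A. Kyrillidis, "Multi-way compressed sensing for sparse low-rank tensors," *IEEE Signal Process. Lett.*, vol. 19, no. 11, pp. 757–760, 2012.

[2] L. Chiantini and G. Ottaviani, "On generic identifiability of 3-tensors of small rank," *SIAM J. Matrix Anal. Appl.*, vol. 33, no. 3, 2012.

[3] N. D. Sidiropoulos, E. E. Papalexakis, and C. Faloutsos, "Parallel randomly compressed cubes: A scalable distributed architecture for big tensor decomposition," *IEEE Signal Process. Mag.*, vol. 31, no. 5, pp. 57–70, 2014.

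[4] V. Sharan, K. S. Tai, P. Bailis, and G. Valiant, "Compressed factorization: Fast and accurate low-rank factorization of compressively-sensed data," arXiv:1706.08146.

[5] M. Boussé, N. Vervliet, I. Domanov, O. Debals, and L. De Lathauwer, "Linear systems with a canonical polyadic decomposition constrained solution: Algorithms and applications," *Numer. Linear Algebra Appl.*, vol. 25, 2018.

[6] S. Ibrahim, X. Fu, and X. Li, "On recoverability of randomly compressed tensors with low CP rank," arXiv:2001.02370.

[7] M. F. Duarte and R. G. Baraniuk, "Kronecker compressive sensing," *IEEE Trans. Image Process.*, vol. 21, no. 2, 2012.

[8] S. Friedland, Q. Li, and D. Schonfeld, "Compressive sensing of sparse tensors," *IEEE Trans. Image Process.*, vol. 23, no. 10, pp. 4438–4447, 2014.

[9] I. Roth, M. Kliesch, A. Flinth, G. Wunder, and J. Eisert, "Reliable recovery of hierarchically sparse signals for Gaussian and Kronecker product measurements," arXiv:1612.07806.

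[10] Y. C. Eldar, D. Needell, and Y. Plan, "Uniqueness conditions for low-rank matrix recovery," *Appl. Comput. Harmon. Anal.*, vol. 33, no. 2, 2012.

[11] K. Adiprasito, D. Kazhdan, and T. Ziegler, "On the Schmidt and analytic ranks for trilinear forms," arXiv:2102.03659.

[12] A. Cohen and G. Moshkovitz, "Structure vs. randomness for bilinear maps," *Discrete Analysis*, 2022.

[13] B. Lovitz and F. Petrov, "A generalization of Kruskal's theorem on tensor decomposition," *Forum Math. Sigma*, vol. 11, 2023. Numbering as in arXiv:2103.15633.

[14] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, no. 2, pp. 95–138, 1977.

[15] S. Sivan, "Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization," arXiv:2609.13693, 2026.

[16] H. Abo, G. Ottaviani, and C. Peterson, "Induction for secant varieties of Segre varieties," *Trans. Amer. Math. Soc.*, vol. 361, 2009.

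[17] H. Derksen, "Kruskal's uniqueness inequality is sharp," *Linear Algebra Appl.*, vol. 438, no. 2, 2013.
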